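# The trade-off between makespan and rejection in preemptive scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling in open shops and on unrelated machines when jobs may be rejected at job-dependent penalties and the number of machines is part of the input. In both models, the rounding algorithm of Hoogeveen, Skutella and Woeginger loses a factor $1+\delta$ in the makespan and a factor $1+1/\delta$ in the total penalty. We determine how far this trade-off can be improved, assuming P$\ne$NP.

On unrelated machines it is optimal up to a logarithmic factor: for small $\delta$, the loss in the penalty must be $\Omega(1/(\delta\log(1/\delta)))$. In open shops the best possible loss is exponentially smaller, namely $\Theta(\log(1/\delta))$. For open shops we also obtain exact thresholds. The best ratio for the makespan under a strict rejection budget is 2. Moreover, let $W$ be the largest total penalty that can be saved within makespan $T$. For every fixed $1\le\lambda\le2$, the largest fraction of $W$ that a polynomial time algorithm can guarantee within makespan $\lambda T$ is exactly $\lambda-1$. Finally, for makespan plus penalties in open shops, we improve the ratio $e/(e-1)$ to $1.57$.

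**Key words.** scheduling – preemption – rejection – open shop – unrelated machines – bicriteria approximation – in-approximability

## 1. Introduction

We are given $m$ machines, $n$ jobs, processing times $p_{ij}\ge 0$, and a rejection penalty $e_j\ge0$ for each job $j$. The scheduler selects a set $S$ of accepted jobs and processes them preemptively. At any moment, a machine works on at most one job and a job occupies at most one machine. We write $C(S)$ for the smallest makespan of such a schedule and $\mathrm{Rej}(S)=\sum_{j\notin S}e_j$ for the penalty paid. The penalty saved, $e(S)=\sum_{j\in S}e_j$, is called the *value* of $S$. Throughout, $m$ is part of the input.

In an *open shop*, job $j$ needs $p_{ij}$ time units on every machine $i$, and its *length* is $\sum_i p_{ij}$. Here $C(S)$ is the maximum of all machine loads and all lengths of accepted jobs (Gonzalez & Sahni [11]). On *unrelated machines*, an accepted job is split into fractions $x_{ij}\ge0$ with $\sum_i x_{ij}=1$, and we allow $p_{ij}=\infty$. Here $C(S)\le T$ holds if and only if there are fractions for which all loads $\sum_j p_{ij}x_{ij}$ and all lengths $\sum_i p_{ij}x_{ij}$ are at most $T$ (Lawler & Labetoulle [16]). In both models, then, the whole difficulty lies in choosing $S$.

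Hoogeveen, Skutella & Woeginger [13] studied the objective $C(S)+\mathrm{Rej}(S)$. For both models they proved APX-hardness, and they obtained the ratio $e/(e-1)\approx1.582$ by rounding a linear program at a random threshold. We ask at what rate an efficient algorithm can exchange one part of this objective for the other.

An *$(\alpha,\beta)$-approximation* is a polynomial time algorithm that receives an instance and two numbers $T$ and $B$. If some set $S^*$ has $C(S^*)\le T$ and $\mathrm{Rej}(S^*)\le B$, it must return a set $S$ with $C(S)\le\alpha T$ and $\mathrm{Rej}(S)\le\beta B$. With a fixed threshold, the rounding of [13] is a $(1+\delta,1+1/\delta)$-approximation in both models. We also compare the value of $S$ with
$$W(T)=\max\{e(S^*) : C(S^*)\le T\}.$$

Shabtay, Gaspar & Kaspi [21] survey scheduling with rejection, including its bicriteria versions. Strict rejection budgets were studied by Gupta, Krishnaswamy, Kumar & Segev [12]. For non-preemptive unrelated machines, the rounding of Shmoys & Tardos [22] gives a $(2,1)$-approximation. In the same setting, Davies, Guruswami & Ren [7] recently asked for the curve that relates the makespan to the fraction of jobs scheduled. Choosing the jobs of an open shop is a packing problem with bounded column sums, as studied by Chekuri, Quanrud & Torres [5]. It is also a covering problem with bounded column sums, as studied by Chen, Harris & Srinivasan [6] and by Chekuri & Quanrud [4]. We know of no earlier tight bounds on the trade-off in either preemptive model. Table 1 summarizes ours.

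**Table 1.** The best guarantees achievable in polynomial time, if P$\ne$NP

| | Open shop | Unrelated machines |
|---|---|---|
| Best $\beta$ for $\alpha=1+\delta$, $\delta$ small | $\Theta(\log(1/\delta))$ | $\Omega\big(\frac{1}{\delta\log(1/\delta)}\big)$, at most $\frac1\delta$ |
| Best $\alpha$ for $\beta=1$ | exactly 2 | at most 2 |
| Best fraction of $W(T)$ within makespan $\lambda T$, $1\le\lambda\le2$ | exactly $\lambda-1$ | at least $\lambda-1$ |

**Open shops.** If no job is longer than $\ell$, classical iterative rounding yields value $\varphi W(T)$ within makespan $\varphi T+\ell$, for every $0\le\varphi\le1$. Our first main result (Theorem 4) shows that this is optimal for every $0<\varphi\le 1$ and every ratio $0<\ell/T\le1$. It implies both exact entries of Table 1. The logarithmic entry is obtained by adapting known techniques for covering problems. As a by-product of the rounding, we get a $1.57$-approximation for $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$.

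**Unrelated machines.** Our second main result (Theorem 6) shows that for small $\delta$, no efficient algorithm improves on the threshold rounding of [13] by more than a factor $O(\log(1/\delta))$. Thus the two models, which have identical entries in the classification of [13], are exponentially far apart. The reason is the rule that a job may not run on two machines at once. Under this rule a job can use a slow machine only if it also gets time on a fast one, and we exploit this to compute conjunctions.

All lower bounds are NP-hardness results, and they use non-uniform penalties. We do not close the gaps in the last column of Table 1, and we do not determine the exact thresholds for the sum $C(S)+\mathrm{Rej}(S)$.

**Organization of the paper.** Section 2 presents the algorithms. The lower bounds for open shops are proved in Section 3, and the lower bound for unrelated machines in Section 4. Fixed parameters such as $\delta$, $\lambda$ and $\varphi$ are assumed to be rational.

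## 2. Open shops and unrelated machines

We start with a version of the rounding argument of Beck & Fiala [1] and Karp et al. [14]. The case $\sigma=1$ is classical.

**Lemma 1.** *Consider an open shop and a vector $y\in[0,1]^n$ with $\sum_j p_{ij}y_j\le L$ for all $i$. Suppose that all jobs with $y_j>0$ have length at most $\ell$, and let $0<\sigma\le1$. In polynomial time one can find a set $S\subseteq\{j:y_j>0\}$ whose machine loads are at most $L+\sigma\ell$ and which satisfies*
$$\mathrm{Rej}(S)\le\sum_{j:\,y_j=0}e_j+\frac1\sigma\sum_{j:\,y_j>0}e_j(1-y_j).\tag{1}$$

*Proof.* We modify $y$ step by step and never change an integral coordinate. Let $F$ be the set of fractional coordinates. Call machine $i$ *critical* if $\sum_{j:\,y_j>0}p_{ij}>L+\sigma\ell$, and let $K$ be the set of critical machines. This set can only shrink. We maintain $\sum_jp_{ij}y_j\le L$ for all $i\in K$, and we never increase the right-hand side of (1).

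If $|F|>|K|$, some nonzero direction supported on $F$ leaves the fractional loads of all critical machines unchanged. Choose its sign so that $\sum_{j\in F}e_j(1-y_j)$ does not increase, and move until a coordinate becomes integral. If a coordinate reaches 0, its term in (1) changes from $e_j/\sigma$ to $e_j$, which is no increase.

If $0<|F|\le|K|$, we add up the inequalities $\sum_{j\in F}p_{ij}(1-y_j)>\sigma\ell$ over $i\in K$. This gives
$$\ell\sum_{j\in F}(1-y_j)>\sigma\ell|F|.$$
Hence some $j\in F$ has $1-y_j>\sigma$. We set $y_j=0$, which does not increase its term in (1).

After at most $n$ steps $y$ is integral. A critical machine would now have load at most $L$, so no machine is critical. □

Fix $T$. For an open shop, we maximize $\sum_je_jy_j$ over $y\in[0,1]^n$ subject to $\sum_jp_{ij}y_j\le T$ for all $i$, with $y_j=0$ for all jobs longer than $T$. For unrelated machines, we maximize the same function subject to
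$$\sum_jp_{ij}x_{ij}\le T,\qquad\sum_ip_{ij}x_{ij}\le Ty_j,\qquad\sum_ix_{ij}=y_j\le1,\qquad x_{ij}\ge0 .$$
We then regard each job with $y_j>0$ as an open shop job with operations $p_{ij}x_{ij}/y_j$. Its length is at most $T$, and a schedule for these operations is also a schedule on the unrelated machines.

In both models the optimum of the linear program is at least $W(T)$. Applying Lemma 1 to $y$ with $\sigma=\delta$ gives part (a) below. Applying it to $\varphi y$ with $\sigma=1$ gives parts (b) and (c).

**Theorem 1.** *Let $0<\delta\le1$ and $0\le\varphi\le1$.*

*(a) Both models have a $(1+\delta,1/\delta)$-approximation, and in particular a $(2,1)$-approximation.*

*(b) In both models, a set $S$ with $e(S)\ge\varphi W(T)$ and $C(S)\le(1+\varphi)T$ can be found in polynomial time.*

*(c) In an open shop whose jobs have length at most $\ell\le T$, the makespan bound in (b) improves to $\varphi T+\ell$.* □

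Next we combine Lemma 1 with the random threshold of [13], for the objective $C(S)+\mathrm{Rej}(S)$ in open shops. We guess the length $\ell$ of the longest job accepted by an optimal solution, with $\ell=0$ if there is none. We then minimize $T+\sum_je_jz_j$ over $T\ge\ell$ and $z\in[0,1]^n$, subject to $\sum_jp_{ij}(1-z_j)\le T$ for all $i$, and $z_j=1$ for all jobs longer than $\ell$. The minimum is a lower bound on the optimum.

Let $\zeta=1/1.57$, and draw $\xi$ uniformly from $[0,\zeta]$.

- If $\xi\le1/3$, accept the jobs with $z_j\le\xi$. The makespan is at most $T/(1-\xi)$.
- If $\xi>1/3$, put $y_j=0$ for $z_j>\zeta$, and $y_j=\min\{1,\frac32(1-z_j)\}$ otherwise. Apply Lemma 1 with $L=\frac32T$ and $\sigma=(3\zeta-1)/2$. The makespan is at most $(1+\frac32\zeta)T$.

In the second case, job $j$ contributes exactly $e_j\Pr[\xi<z_j\mid\xi>1/3]$ to the bound (1). The expected penalty is therefore at most $\sum_je_j\Pr[\xi<z_j]\le\frac1\zeta\sum_je_jz_j$. The expected makespan is at most
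$$\frac T\zeta\Big(\ln\tfrac32+\big(\zeta-\tfrac13\big)\big(1+\tfrac32\zeta\big)\Big)\le\frac T\zeta\,(0.4055+0.5937)\le\frac T\zeta .$$
There are at most $n+2$ different outcomes for each guess, and we return the best one.

**Theorem 2.** *There is a deterministic $1.57$-approximation algorithm for $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$.* □

For small $\delta$, Theorem 1(a) can be greatly improved in open shops. We use the following consequence of Theorem 2.3 in [4] and of its derandomization there.

*There is an absolute constant $c_1$ with the following property. Let $A$ be a matrix with entries in $[0,1]$ and column sums at most $D$, where $D\ge2$, and let $\kappa=\lceil c_1\ln D\rceil$. Given nonnegative costs and a vector $z\ge0$ with $Az\ge\mathbf 1$, one can find in polynomial time an integral vector $Z$ with $AZ\ge\mathbf 1$ and $0\le Z\le\lceil\kappa z\rceil$, whose cost is at most $\kappa$ times that of $z$.*

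We follow the contraction scheme of [3, 4]. Scale so that $T=1$, and take $D=1/\delta$. All jobs longer than 1 are rejected by $S^*$, so we reject them too and deduct their penalties from $B$. For a set $H$ of remaining jobs, let $b_i(H)=\sum_{j\notin H}p_{ij}-1$. The incidence vector of the jobs rejected by $S^*$ satisfies $\sum_je_jz_j\le B$ and the knapsack cover inequalities
$$\sum_{j\notin H}\min\{1,\,p_{ij}/b_i(H)\}\,z_j\ge1\qquad\text{for all } i,H\text{ with }b_i(H)>0.\tag{2}$$

We run the ellipsoid method on this system, but at each point $z$ we test (2) only for $H=\{j:z_j\ge1/\kappa\}$. This produces a vector $z\in[0,1]^n$ of cost at most $B$ that satisfies (2) for its own set $H$. We reject $H$.

Machines with $b_i(H)\le\delta$ now have load at most $1+\delta$. For the other machines, the system (2) has column sums at most $1/\delta$, because all job lengths are at most 1. Since $\kappa z_j<1$ outside $H$, the quoted result gives a 0–1 solution $Z$ of this system. Rejecting its support reduces the loads of these machines to at most 1. The total penalty of $H$ and $Z$ is at most $\kappa\sum_je_jz_j$.

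**Theorem 3.** *For $0<\delta\le1/2$, open shops have a $(1+\delta,O(\log(1/\delta)))$-approximation.* □

## 3. Negative results for open shops

In this section we show that, for open shops, Theorem 1(b), Theorem 1(c) and the $(2,1)$-approximation are optimal. We also show that Theorem 3 is optimal up to a constant factor.

A *game* consists of a distribution on pairs $(u,v)$ of vertices and, for each pair, a set $\Pi_{uv}$ of allowed pairs of labels. Its *value* is the maximum of $\Pr[(f(u),g(v))\in\Pi_{uv}]$ over all labelings $f$ and $g$. We use two known facts.

- Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs five times. The *basic game* picks a random clause and a random variable in it. It checks that a satisfying assignment of the clause agrees with the truth value of the variable. For some $c_0>0$, it is NP-hard to distinguish value 1 from value at most $1-c_0$ (Feige [10]).
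- If a game has value at most $1-c$, then its $r$-fold product has value at most $2^{-c'r}$, where $c'>0$ depends only on $c$ and on the number of labels (Raz [20]).

We need games on good expanders. As in Dinur [8], we get them by adding trivial constraints. For a function $s$ on a finite set, $\bar s$ denotes its average.

**Lemma 2.** *For every rational $0<\eta<1$ there is a label set $\Sigma$ for which the following problem is NP-hard. We are given a game on a vertex set $V$ in which $(u,v)$ has probability $A_{uv}/|V|$. The matrix $A$ is symmetric and doubly stochastic, and*
$$\mathbb E[s(u)s'(v)]\ge\bar s\,\bar s'-\eta Q^2\qquad\text{for all }Q>0\text{ and all }s,s':V\to[0,Q].\tag{3}$$
*We must distinguish the YES case, in which one labeling $f$ has $(f(u),f(v))\in\Pi_{uv}$ for all $u,v$, from the NO case, in which the value is at most $\eta$.*

*Proof.* In the basic game, replace every clause by three copies and every variable by five copies. Use seven labels for all vertices, each label of a variable standing for a truth value. Pick a random clause–variable incidence, take random copies of its two ends, and present them in random order. This distribution is symmetric and has uniform marginals. Pairs that never occur get the constraint that allows everything. For a satisfiable formula one labeling satisfies all pairs, and in the other case the value is still at most $1-c_0$.

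Now use this distribution with probability $\eta$, and otherwise pick two independent uniform vertices. In the NO case the value is at most $1-\eta c_0$. The matrix of the new distribution has operator norm at most $\eta$ on the vectors orthogonal to $\mathbf 1$. The same holds for all its tensor powers, which implies (3) for them. A constant number of repetitions reduces the value to at most $\eta$. □

Fix rationals $0<\Delta\le1$ and $\varepsilon>0$. Choose $\gamma\le\min\{\varepsilon/5,\Delta/2\}$ such that $1/\gamma$ is an integer, and put
$$Q=2/\gamma,\qquad L=Q/\gamma,\qquad\eta=\gamma^2/(2Q^2).$$
Take a game from Lemma 2, and let $N_k=(|\Sigma|/\gamma)^{L-k}$ for $k=1,\dots,L$.

Our open shop has $L$ *layers*. Layer $k$ contains a job $(k,c,u,a)$ for every $c\in\{1,\dots,N_k\}$, $u\in V$ and $a\in\Sigma$. The penalty of this job is $1/(LN_k|V|)$. Every job has a machine of its own, and every triple $(k,c,u)$ has a *group machine*. Job $(k,c,u,a)$ has the following operations.

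- An operation of length $\Delta-2\gamma$ on its own machine.
- An operation of length $\gamma$ on the group machine of $(k,c,u)$.
- A *small operation* on the own machine of every job $(k',c',v,b)$ with $k'>k$. Its length is $(1-\Delta)A_{uv}/(LN_k)$ if $(a,b)\in\Pi_{uv}$, and $A_{uv}/(LN_k)$ otherwise.

The small operations of a job add up to at most $\sum_{k'>k}N_{k'}|\Sigma|/(LN_k)\le\gamma$. Hence no job is longer than $\Delta$. The construction has polynomial size, since $L$, $|\Sigma|$ and the $N_k$ are constants.

Columns with one large and many tiny entries also appear in [5], and layered games in [9]. Here their purpose is to hide a set of jobs whose own machines carry much less than the average load.

**Lemma 3.** *In the YES case, some set $S$ has $e(S)=1$ and $C(S)\le1$.*

*Proof.* Accept all jobs $(k,c,u,f(u))$. Every layer contributes $1/L$ to the value, and every group machine has load $\gamma$. Consider the own machine of a job $(k',c',v,b)$. Each earlier layer $k$ puts a load of at most $N_k\sum_uA_{uv}/(LN_k)=1/L$ on it. So if the job is rejected, the load is at most 1. If the job is accepted, then $b=f(v)$, and each earlier layer contributes only $(1-\Delta)/L$. The load is then at most $(1-\Delta)+\Delta=1$. □

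**Lemma 4.** *In the NO case, every set $S$ with $e(S)\ge\varepsilon$ and $C(S)\le2$ satisfies $C(S)\ge e(S)+\Delta-\varepsilon$.*

*Proof.* Because of the group machines, $S$ contains at most $Q$ jobs from each group. Let $s_k(u)\in[0,Q]$ be the number of accepted jobs of the form $(k,\cdot,u,\cdot)$, divided by $N_k$. Then $e(S)=\frac1L\sum_k\bar s_k$. Since $e(S)>\gamma$, there is a last layer $l$ with $\bar s_l\ge\gamma$. The later layers contribute at most $\gamma$ to the value, and layer $l$ contributes at most $Q/L=\gamma$. Thus
$$\frac1L\sum_{k<l}\bar s_k\ge e(S)-2\gamma.\tag{4}$$

Fix $k<l$ and copies $c,c'$. The labels accepted in the groups $(k,c,\cdot)$ can be covered by $Q$ labelings of $V$, and so can those accepted in the groups $(l,c',\cdot)$. For a random pair $(u,v)$, count the pairs $(a,b)\in\Pi_{uv}$ for which both $(k,c,u,a)$ and $(l,c',v,b)$ are accepted. As the game has value at most $\eta$, the expected count is at most $\eta Q^2$.

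Let $X$ be the total length of the accepted small operations on the own machines of the accepted jobs of layer $l$. The preceding paragraph and (3) give
$$\frac X{N_l|V|}\ \ge\ \frac1L\sum_{k<l}\Big(\mathbb E[s_k(u)s_l(v)]-\Delta\eta Q^2\Big)\ \ge\ \bar s_l\cdot\frac1L\sum_{k<l}\bar s_k-2\eta Q^2 .$$
There are $N_l|V|\bar s_l$ such machines, and $2\eta Q^2/\bar s_l\le\gamma$. By (4), one of them receives small operations of total length at least $e(S)-3\gamma$. It also processes the operation of length $\Delta-2\gamma$ of its own job. Its load is therefore at least $e(S)+\Delta-5\gamma$. □

Together, the two lemmas prove our first main result.

**Theorem 4.** *Fix $0<\Delta\le1$ and $\varepsilon>0$. For open shops whose jobs have length at most $\Delta$, it is NP-hard to distinguish between the following cases.*

*(i) Some set $S$ has $e(S)=1$ and $C(S)\le1$.*

*(ii) Every set $S$ with $e(S)\ge\varepsilon$ and $C(S)\le2$ has $C(S)\ge e(S)+\Delta-\varepsilon$.* □

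**Corollary 1.** *If P$\ne$NP, the following statements hold for preemptive open shops.*

*(a) An $(\alpha,1)$-approximation exists if and only if $\alpha\ge2$.*

*(b) For fixed $1\le\lambda\le2$, the largest constant fraction of $W(T)$ that can be guaranteed in polynomial time within makespan $\lambda T$ is $\lambda-1$.*

*(c) For fixed $0<\Delta\le1$ and jobs of length at most $\Delta T$, the largest constant fraction of $W(T)$ that can be guaranteed in polynomial time within makespan $T$ is $1-\Delta$.*

*Proof.* Theorem 1 provides the algorithms. For the lower bounds we use Theorem 4 with $T=1$. In (a) and (b) we take $\Delta=1$, and in (a) we set $B=\sum_je_j-1$. In case (i), a better algorithm would return a set $S$ with $e(S)\ge\varepsilon'$ and $C(S)\le\min\{2,\,e(S)+\Delta-\varepsilon'\}$, for some constant $\varepsilon'>0$. If $\varepsilon<\varepsilon'$, no such set exists in case (ii). □

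By binary search on $T$, part (a) says that the best approximation ratio for the makespan subject to $\mathrm{Rej}(S)\le B$ is exactly 2. We now turn to the other end of the trade-off.

**Theorem 5.** *There is a constant $c>0$ such that, for every sufficiently small fixed $\delta>0$, open shops have no $(1+\delta,c\log(1/\delta))$-approximation unless P=NP.*

*Proof.* We use the set cover reduction of Lund & Yannakakis [17], keeping track of both the set sizes and the element frequencies. Given a large integer $t$, choose $r=O(\log t)$ so that $2^r\ge t$ and the $r$-fold product of the basic game has value below $1/(2t^2)$ in the NO case. This product is a bipartite graph with edge set $E$, whose degrees and label sets have size at most $7^r$. Its constraints have the form $\pi_{uv}(a)=b$, where $b$ ranges over a set $\Sigma'$ of size $2^r$.

Let $\Omega\subseteq\{0,1\}^{\Sigma'}$ be a family in which every 0–1 pattern occurs on every set of $t$ coordinates. By a union bound, $2^tt(r+1)$ random vectors have this property with positive probability. Since $t$ is constant, we can find such a family by exhaustive search.

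The elements are the pairs $(uv,\omega)\in E\times\Omega$. For a left vertex $u$ and a label $a$, the set $(u,a)$ contains the elements $(uv,\omega)$ with $\omega(\pi_{uv}(a))=0$. For a right vertex $v$ and a label $b$, the set $(v,b)$ contains the elements $(uv,\omega)$ with $\omega(b)=1$. The cost of a set is the degree of its vertex. Every element lies in some set, and all set sizes and frequencies are at most some integer $D=2^{O(t)}$.

A labeling that satisfies all edges gives a cover of cost $2|E|$. Conversely, consider a cover of cost at most $t|E|/2$. For at least half of the edges, at most $t$ sets are chosen at the two ends. On such an edge, some chosen pair of labels satisfies the constraint. Otherwise some $\omega\in\Omega$ would be 1 on the projections of the left labels and 0 on the right labels, and $(uv,\omega)$ would be uncovered. Picking one chosen label per vertex at random thus satisfies an expected fraction of at least $1/(2t^2)$ of the edges. So in the NO case every cover costs more than $t|E|/2$.

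Now create a machine for each element and a job for each set. The job has a unit operation on each of its elements, and its penalty is the cost of the set. A machine whose element has frequency $d$ also gets a job with a single operation of length $D+1-d$ and with penalty $t|E|$. Put $T=D$ and $B=2|E|$.

Rejecting a cover gives makespan at most $T$. If $\delta<1/D$, a solution with makespan at most $(1+\delta)T$ must reject a job on every machine, so in the NO case it pays more than $tB/4$. The condition $\delta<1/D$ allows $t=\Omega(\log(1/\delta))$. □

## 4. Negative results for unrelated machines

In this section we show that Theorem 3 has no counterpart on unrelated machines. Fix $\delta>0$ and put
$$k=\lceil3\log_2(1/\delta)\rceil,\qquad h=1000\,\delta,\qquad q=kh.$$
We assume that $\delta$ is so small that $q\le1/2$. Note that $2^{-k}\le(3/4)^k\le\delta$. We first construct a hard selection problem and then express it as a scheduling instance.

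A *unique game* is a bipartite multigraph with sides $U$ and $V$, regular on the side $U$, together with a label set $\Lambda$ and a permutation $\pi_{uv}$ of $\Lambda$ for each edge. A labeling $f$ satisfies an edge if $\pi_{uv}(f(u))=f(v)$. We rely on three known results.

- *Unique games* (Bhangale & Khot [2]). For every $\eta>0$ there is a set $\Lambda$ for which the following cases are NP-hard to distinguish. YES: some labeling $f$ satisfies all edges incident to a set $U^*\subseteq U$ with $|U^*|\ge|U|/3$. NO: no labeling satisfies more than a fraction $\eta$ of the edges. This does not assume the Unique Games Conjecture, and it holds with any constant below $1/2$ in place of $1/3$.
- *Invariance* (Mossel, O'Donnell & Oleszkiewicz [18]). Fix a degree $d$, a finitely supported distribution with mean 0 and variance 1, a smooth function $\Psi$ with bounded third derivative, and $\delta>0$. Then there is $\tau>0$ with the following property. Let $P$ be a multilinear polynomial of degree at most $d$, in any number of variables, whose coefficients satisfy $\sum_Ic_I^2\le1$ and $\sum_{I\ni a}c_I^2\le\tau$ for every variable $a$. Then $\mathbb E\Psi(P)$ changes by at most $\delta$ when independent inputs from the given distribution are replaced by independent standard Gaussians.
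- *Hypercontractivity* (see [19, Chapter 11]). For independent standard Gaussians $G_a$, for $k\ge2$ and for $\rho^2\le1/(k-1)$, we have $\big\|\sum_I\rho^{|I|}c_I\prod_{a\in I}G_a\big\|_k\le(\sum_Ic_I^2)^{1/2}$.

Given a unique game, we generate a random triple $(u,x,w)$ as follows.

1. Choose $u\in U$ uniformly, and choose $x\in\{0,1\}^\Lambda$ with independent bits of mean $h$.
2. Obtain $x'$ from $x$ by turning each 0 into a 1, independently with probability $(q-h)/(1-h)$. The bits of $x'$ are independent and have mean $q$.
3. Choose a random edge $uv$ at $u$. Let $w=(v,y)$, where $y_{\pi_{uv}(a)}=x'_a$ for all $a\in\Lambda$.

Let $\nu$ be the distribution of $w$, and let $\mathcal W$ be its support.

**Lemma 5.** *In the YES case there are a set $\mathcal W^*\subseteq\mathcal W$ with $\nu(\mathcal W^*)=q$ and an event $\mathcal E$, depending only on $(u,x)$, with the following properties.*

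*(a) $\mathcal E$ implies $u\in U^*$ and $w\in\mathcal W^*$.*

*(b) $\Pr[\mathcal E\mid u]=h$ for all $u\in U^*$.*

*(c) $\Pr[\mathcal E\mid w]\le1/k$ for all $w\in\mathcal W$.*

*Proof.* Let $\mathcal W^*=\{(v,y):y_{f(v)}=1\}$, and let $\mathcal E$ be the event that $u\in U^*$ and $x_{f(u)}=1$. The measure of $\mathcal W^*$ and properties (a) and (b) are immediate. Given the edge and $x'$, the probability of $x_{f(u)}=1$ is either 0 or $h/q=1/k$. This proves (c). □

The next lemma follows the influence decoding method of Khot, Kindler, Mossel & O'Donnell [15].

**Lemma 6.** *If $\eta$ is small enough in terms of $\delta$, the following holds in the NO case. Let $\mathcal W'\subseteq\mathcal W$ satisfy $\nu(\mathcal W')\le2^{-11}$, and put $p_u(x)=\Pr[w\in\mathcal W'\mid u,x]$. Then at least $3/4$ of the vertices $u\in U$ satisfy*
$$\Pr_x\,[\,p_u(x)>1/2\,]\le3\delta.\tag{5}$$

*Proof.* Let $F_v(y)$ be the indicator of $(v,y)\in\mathcal W'$. Let $F_u(x')\in[0,1]$ be the average of $F_v(y)$ over the edges at $u$, with $y$ as in step 3. We expand these functions in the orthonormal basis of products of the normalized bits of mean $q$, and write $c_{v,I}$ and $c_{u,I}$ for the coefficients, where $I\subseteq\Lambda$.

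Put $\psi_a=(x_a-h)/\sqrt{h(1-h)}$. From $\mathbb E[x'_a-q\mid x]=(1-q)(x_a-h)/(1-h)$ we get
$$p_u(x)=\mathbb E[F_u(x')\mid x]=\sum_I\rho^{|I|}c_{u,I}\prod_{a\in I}\psi_a,\qquad\text{where }\ \rho^2=\frac{h(1-q)}{q(1-h)}\le\frac1k .$$

Choose $d$ with $16k^{-d}\le\delta$, and let $P_u$ be the part of this polynomial with $|I|\le d$. Fix a smooth function $\Psi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1/8]$ and 1 on $[1/4,\infty)$. Let $\tau$ be given by the invariance theorem for the distribution of $\psi_a$. Both $d$ and $\tau$ depend only on $\delta$. We take $\eta<\tau^2/(32d)$.

The *influence* of label $a$ at $u$ is the sum of $c_{u,I}^2$ over all $I\ni a$ with $|I|\le d$. Influences at $v$ are defined in the same way. Call $u$ *good* if $\mathbb EF_u\le2^{-8}$ and all influences at $u$ are at most $\tau$.

Let $u$ be good. Then $\sum_Ic_{u,I}^2\le2^{-8}$, so hypercontractivity gives $\|P_u(G)\|_k\le1/16$. Markov's inequality yields $\Pr[P_u(G)>1/8]\le2^{-k}\le\delta$, and invariance yields $\Pr[P_u(\psi)>1/4]\le2\delta$. Moreover $\mathbb E(p_u-P_u)^2\le k^{-d}$, so $|p_u-P_u|>1/4$ has probability at most $\delta$. Hence $u$ satisfies (5).

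It remains to count the good vertices. The average of $\mathbb EF_u$ over $u$ is $\nu(\mathcal W')$. So at most $1/8$ of the vertices have $\mathbb EF_u>2^{-8}$.

Suppose that more than $1/8$ of the vertices $u$ have a label $a$ of influence above $\tau$, and give each of them such a label. By convexity, the average influence of $\pi_{uv}(a)$ at $v$, taken over the edges at $u$, also exceeds $\tau$. It is therefore at least $\tau/2$ for a fraction of at least $\tau/2$ of these edges. The influences at $v$ add up to at most $d$, so at most $2d/\tau$ labels have influence at least $\tau/2$ there. Give $v$ one of these labels at random, if there is any. The expected fraction of satisfied edges is at least $\frac18\cdot\frac\tau2\cdot\frac\tau{2d}>\eta$, a contradiction. □

We now build the scheduling instance. A *chain* is a tuple $g=(u,x,w_1,\dots,w_k)$, generated by performing step 1 once and steps 2–3 independently $k$ times. We keep all chains with $\Pr[g]>0$. Their number is polynomial, since $k$ and $|\Lambda|$ are constants.

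There are a machine $M_w$ for each $w\in\mathcal W$, a machine $D_u$ for each $u\in U$, and two further machines $D$ and $D'$. Each chain has its own machines $H_0,\dots,H_k$, as well as *fast* machines $H_1^+,\dots,H_k^+$ and *slow* machines $H_1^-,\dots,H_k^-$.

The jobs are listed in Table 2, where $i$ ranges over $1,\dots,k$. All processing times not shown are infinite. The optional job of $w$ has penalty $\nu(w)$, and all other jobs have penalty 2.

**Table 2.** The jobs and their processing times

| Job | Home machine | Other machines |
|---|---|---|
| optional job $w$ | $1$ on $M_w$ | |
| gate job $(g,i)$ | $1$ on $H_i$ | $1/2$ on $H_i^+$, and $3/2$ on $H_i^-$ |
| link job $(g,i)$ | $1/4$ on $H_i^+$ | $1$ on $H_{i-1}$ |
| filler job $(g,i)$ | $3/4$ on $H_i^+$ | |
| input job $(g,i)$ | $1$ on $H_i^-$ | $\Pr[g]/\nu(w_i)$ on $M_{w_i}$ |
| output job $g$ | $\Pr[g\mid u]$ on $D_u$ | $1$ on $H_k$ |
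| demand job $u$ | $1/\lvert U\rvert$ on $D$ | $h$ on $D_u$ |
| one filler job | $1/3$ on $D$ | |
| one filler job | $1$ on $D'$ | |

If every job stays at home, machine $D$ has load $4/3$ and all other loads are at most 1. To relieve $D$, some chains must make room on $H_k$. A gate job can leave $H_i$ entirely only if it finds room on both $H_i^+$ and $H_i^-$. Indeed, the fast machine is too full to take all of it, and using the slow machine alone would make the job too long. A chain thus approximately tests whether all the optional jobs $w_1,\dots,w_k$ are rejected.

**Lemma 7.** *In the YES case, some set $S$ has $C(S)\le1$ and $\mathrm{Rej}(S)=q$.*

*Proof.* Reject the optional jobs in $\mathcal W^*$. Call a chain *active* if its pair $(u,x)$ satisfies $\mathcal E$. In an active chain, put one half of each gate job on its fast machine and the other half on its slow machine. The length of the job is then $1/4+3/4=1$. Move all link, input and output jobs of active chains to their other machine, and do the same for the demand jobs of $U^*$. All remaining jobs stay at home. No job has length above 1.

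In an active chain, each $H_i$ has load 1, each $H_i^+$ has load $3/4+1/4$, and each $H_i^-$ has load $3/4$. In the other chains all loads are at most 1. The load of $D$ is at most $1/3+2/3$. By Lemma 5(b), a machine $D_u$ with $u\in U^*$ has load $(1-h)+h$. The other machines $D_u$, and $D'$, have load 1.

By Lemma 5(a), input jobs reach $M_w$ only if the optional job $w$ is rejected. By Lemma 5(c), their total load there is
$$\sum_{i=1}^k\frac{\Pr[\mathcal E\text{ and }w_i=w]}{\nu(w)}=k\Pr[\mathcal E\mid w]\le1.\qquad\square$$

**Lemma 8.** *In the NO case, every set $S$ with $C(S)\le1+\delta$ has $\mathrm{Rej}(S)>2^{-11}$.*

*Proof.* Suppose not. Then only optional jobs are rejected, and they form a set $\mathcal W'$ with $\nu(\mathcal W')\le2^{-11}$. Fix a schedule of makespan at most $1+\delta$.

Consider one chain. Let $t_{i-1}$ be the fraction of link job $i$ on $H_{i-1}$, and let $t_k$ be the fraction of the output job on $H_k$. Let $r_i$ be the fraction of input job $i$ on $M_{w_i}$. Let $a_i$ and $b_i$ be the fractions of gate job $i$ on $H_i^+$ and on $H_i^-$. The makespan bound gives
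$$\begin{aligned}
t_i&\le a_i+b_i+\delta&&\text{(load of }H_i),\\
a_i&\le t_{i-1}/2+2\delta&&\text{(load of }H_i^+),\\
b_i&\le\tfrac23(r_i+\delta)&&\text{(load of }H_i^-),\\
b_i&\le a_i+2\delta&&\text{(length of the gate job)}.
\end{aligned}$$
Combining the first two inequalities with the fourth and with the third, respectively, we obtain
$$t_i\le t_{i-1}+7\delta\qquad\text{and}\qquad t_i\le t_{i-1}/2+r_i+4\delta.$$

If $w_i\in\mathcal W'$, put $\theta_i=1$ and $r_i'=0$. Otherwise put $\theta_i=1/2$ and $r'_i=r_i$. In both cases $t_i\le\theta_it_{i-1}+r'_i+7\delta$. Let $r(g)=\sum_ir'_i$. Since $t_0\le1$, induction gives
$$t_k\le\prod_{i=1}^k\theta_i+7\delta\sum_{i=1}^k\ \prod_{i'>i}\theta_{i'}+r(g).\tag{6}$$

Now let the chain be random. For $w\notin\mathcal W'$, machine $M_w$ processes its optional job and has at most $\delta$ time units left. Hence the sum of $\Pr[g]\,r_i$ over all pairs $(g,i)$ with $w_i=w$ is at most $\delta\nu(w)$. Summing over these $w$ gives
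$$\mathbb E[r(g)]\le\delta.\tag{7}$$

Given $(u,x)$ with $p_u(x)\le1/2$, the $\theta_i$ are independent and have mean at most $3/4$. The first two terms of (6) then have total expectation at most $(3/4)^k+28\delta\le29\delta$. For all other $x$ we use $t_k\le1$. So every $u$ that satisfies (5) has
$$\mathbb E[t_k\mid u]\le32\delta+\mathbb E[r(g)\mid u].$$

Let $s_u$ be the fraction of demand job $u$ on $D_u$. The load of $D_u$ is $1-\mathbb E[t_k\mid u]+hs_u$. Therefore $hs_u\le33\delta+\mathbb E[r(g)\mid u]$ for every $u$ that satisfies (5). By Lemma 6, at most $1/4$ of the vertices violate (5), and for these we use $s_u\le1$. Together with (7), this shows that the average of $s_u$ is at most
$$\frac14+\frac{34\delta}h=0.284 .$$
The load of $D$ is thus at least $1/3+0.716>1.04>1+\delta$, a contradiction. □

Take $T=1$ and $B=q$. By Lemmas 7 and 8, a $(1+\delta,2^{-11}/q)$-approximation would distinguish the YES case from the NO case. Since $q=O(\delta\log(1/\delta))$, we have proved our second main result.

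**Theorem 6.** *There is a constant $c>0$ such that, for every sufficiently small fixed $\delta>0$, preemptive scheduling with rejection on unrelated machines has no $\big(1+\delta,\ \frac{c}{\delta\log(1/\delta)}\big)$-approximation unless P=NP.* □

The lower bound persists if the algorithm is judged only by the sum of the two criteria. Consider the guarantee
$$C(S)+\mathrm{Rej}(S)\le(1+\delta)\,C(S^*)+\beta\,\mathrm{Rej}(S^*)\qquad\text{for all sets }S^*.\tag{8}$$
The method of [13] achieves (8) with $\beta=1+1/\delta$. One puts these weights into the objective of its linear program and rounds at the threshold $1/(1+\delta)$.

**Corollary 2.** *There is a constant $c>0$ such that, for every sufficiently small fixed $\delta>0$, no polynomial time algorithm achieves (8) on unrelated machines with $\beta=c/(\delta\log(1/\delta))$, unless P=NP.*

*Proof.* Use the construction with $2\delta$ in place of $\delta$, and multiply the penalties of the optional jobs by $2^{12}\delta$. In the YES case, the set of Lemma 7 makes the right-hand side of (8) at most $1+\delta+2^{12}\delta\beta q$. This is at most $1+2\delta$ if $\beta\le2^{-12}/q$.

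In the NO case, a solution that rejects a non-optional job costs at least 2. Any other solution has makespan at least 1, because of machine $D'$. By Lemma 8, its makespan exceeds $1+2\delta$ or its penalty exceeds $2\delta$. So every solution costs more than $1+2\delta$. □
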